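# Conditional Products: A Direct Proof of the Semi-Graphoid Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dawid and Studený (1999) showed that a projection and a partially defined conditional product obeying their axioms induce a semi-graphoid on disjoint sets. We give a simpler proof. Decomposition, weak union and contraction are obtained together, by one substitution into one equivalence concerning three objects. The five auxiliary forms of the axioms and the preliminary reduction in the original argument become unnecessary, as do two of the nine axioms and the compatibility of the factors. Given the projection axioms, the equivalence can replace three of the product axioms, which we illustrate for general probability measures. Our proof uses five of the six product axioms, and we show that no four suffice.

**Key words:** Chain rule, Conditional independence, Conditional product, Projection, Semi-graphoid.

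## 1 MOTIVATION

A probability distribution displays a conditional independence when one of its marginals can be rebuilt, in a standard way, from two smaller ones. Dawid and Studený (1999) axiomatized this rebuilding operation under the name *conditional product*. Their main result, their Proposition 2.1, says that the resulting independence relation on disjoint sets has the *semi-graphoid* properties (Dawid 1979; Pearl 1988). The product need not be defined for all compatible pairs, so a proof must establish that products exist as well as that they are equal.

The original proof is elementary but has several stages. Three of the axioms are recast in five auxiliary forms, the problem is reduced to subsets of the domain of the given object, and the semi-graphoid properties are then checked in turn.

Here we work with the axioms as they stand. The three non-trivial semi-graphoid properties amount to one equivalence, whose two sides have a common consequence. Once that consequence is granted, the two sides say the same thing. The whole argument is in §2.3. The later Sections are supplements: §3 applies the same equivalence to probability measures, and §4 determines which product axioms can be omitted.

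## 2 CONDITIONAL PRODUCTS

The definitions in §2.1 and §2.2 are those of Dawid and Studený (1999), with their labels.

### 2.1 THE AXIOMS

Let $\mathcal N$ be a family of subsets of a set $N$, with $\emptyset\in\mathcal N$, closed under union and intersection. The letters $A,\dots,F$ denote members of $\mathcal N$, and juxtaposition denotes union. Each member $\alpha$ of a set $\Upsilon$ of *objects* has a *domain* $d(\alpha)\in\mathcal N$.

#### 2.1.1 Projection

Each object $\alpha$ has *projections* $\alpha^E\in\Upsilon$, subject to:

**P1** $d(\alpha^E)=d(\alpha)\cap E$.

**P2** $(\alpha^E)^F=\alpha^{E\cap F}$.

**P3** $\alpha^{d(\alpha)}=\alpha$.

Objects $\alpha,\beta$ are *compatible* if $\alpha^{d(\beta)}=\beta^{d(\alpha)}$.

#### 2.1.2 Conditional Product

An object $\alpha\otimes\beta$ is given for each $(\alpha,\beta)$ in some set $\mathcal D$ of compatible pairs. *Throughout, an equation includes the assertion that all products in it are defined.* The product axioms then read:

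**T1** If $(\alpha,\beta)\in\mathcal D$, then $d(\alpha\otimes\beta)=d(\alpha)\cup d(\beta)$.

**T2** If $(\alpha,\beta)\in\mathcal D$, then $\alpha\otimes\beta=\beta\otimes\alpha$.

**T3** $\alpha\otimes\alpha^E=\alpha$.

**T4** If $(\alpha,\beta)\in\mathcal D$ and $d(\alpha)\subseteq E$, then $(\alpha\otimes\beta)^E=\alpha\otimes\beta^E$.

**T5** If $(\alpha,\beta)\in\mathcal D$ and $d(\alpha)\cap d(\beta)\subseteq E$, then $\alpha\otimes\beta=(\alpha\otimes\beta^E)\otimes\beta$.

**T6** If $(\alpha\otimes\beta^E)\otimes\beta$ is defined and $d(\alpha)\cap d(\beta)\subseteq E$, then $(\alpha,\beta)\in\mathcal D$.

### 2.2 INDEPENDENCE AND SEMI-GRAPHOIDS

For an object $\varphi$ and pairwise disjoint $A,B,C$, define

$$A\perp\!\!\!\perp B\mid C\ [\varphi]\quad\iff\quad\varphi^{ABC}=\varphi^{AC}\otimes\varphi^{BC}.$$

A relation on such triplets is a *disjoint semi-graphoid* if, for all pairwise disjoint $A,B,C,D$:

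**C0** $A\perp\!\!\!\perp\emptyset\mid C$.

**C1** $A\perp\!\!\!\perp B\mid C\ \Rightarrow\ B\perp\!\!\!\perp A\mid C$.

**C2** $A\perp\!\!\!\perp BD\mid C\ \Rightarrow\ A\perp\!\!\!\perp D\mid C$.

**C3** $A\perp\!\!\!\perp BD\mid C\ \Rightarrow\ A\perp\!\!\!\perp B\mid CD$.

**C4** $A\perp\!\!\!\perp D\mid C$ and $A\perp\!\!\!\perp B\mid CD\ \Rightarrow\ A\perp\!\!\!\perp BD\mid C$.

Dawid and Studený take these sets to be finite. We do not need that restriction.

### 2.3 THE MAIN RESULT

**Observation 2.1** *Under T4–T6, for all objects $\tau,\alpha,\beta$ and all $E\supseteq d(\alpha)$,*

$$\tau=\alpha\otimes\beta\quad\iff\quad\tau^E=\alpha\otimes\beta^E\ \text{ and }\ \tau=\tau^E\otimes\beta.\tag{S}$$

**Proof:** Both sides imply $\tau^E=\alpha\otimes\beta^E$, the left by T4, so assume this equation. Then $\tau^E\otimes\beta$ is $(\alpha\otimes\beta^E)\otimes\beta$, which by T5 and T6 is defined exactly when $\alpha\otimes\beta$ is, and has the same value. □

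**Proposition 2.1** (Dawid and Studený) *Under P1, P2 and T2–T6, the relation $\cdot\perp\!\!\!\perp\cdot\mid\cdot\ [\varphi]$ is a disjoint semi-graphoid for every object $\varphi$.*

**Proof:** C0 follows from T3, since $(\varphi^{AC})^C=\varphi^C$ by P2, and C1 follows from T2. For the rest take

$$\tau=\varphi^{ABCD},\qquad\alpha=\varphi^{AC},\qquad\beta=\varphi^{BCD},\qquad E=ACD.$$

Then $d(\alpha)\subseteq E$ by P1, while $\tau^E=\varphi^{ACD}$ and $\beta^E=\varphi^{CD}$ by P2 and $A\cap B=\emptyset$. So (S) reads

$$A\perp\!\!\!\perp BD\mid C\quad\iff\quad A\perp\!\!\!\perp D\mid C\ \text{ and }\ A\perp\!\!\!\perp B\mid CD,\tag{1}$$

which is C2, C3 and C4. □

### 2.4 RELATION TO EARLIER WORK

The closest earlier proof, and the simplest from these axioms known to us, is the original one. We treat C0 and C1 as it does, and use the same factors $\alpha,\beta$. There are three savings.

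1. The original works with the set $CD$, to which T4 need not apply. It therefore passes through derived rules T4′, T5′, T4″, T5″ and T6″. The set $ACD$ meets the hypotheses of T4, T5 and T6 simultaneously, so no derived rule is needed.
2. The original first replaces each set by its intersection with $d(\varphi)$, so that the factors have the exact domains named in those rules. Since (S) asks only for an inclusion, this reduction disappears. Axiom P3, which justified both the reduction and T4′, is no longer used. Nor do we use T1 or compatibility.
3. The separate verifications of C2, C3 and C4 become one substitution.

Writing C2–C4 as the *chain rule* (1) is standard; see Kallenberg (2002, Chapter 6) for the probabilistic version. The shape of (S) recalls the pasting law for pullbacks, and Simpson (2024) derives independence laws by composing and factorizing squares in categories with independent pullbacks. Flori and Fritz (2016) generalize conditional products defined on all compatible pairs. Their "back-and-forth" axiom and "two-step rule" correspond to the forward direction of (S). Shenoy (1994) and Fritz (2020, §12) obtain the semi-graphoid properties from different hypotheses, for valuations and Markov categories respectively. Our proof relies on none of these results.

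## 3 PROBABILISTIC FRAMEWORK

Observation 2.1 has a converse, so in applications one may check (S) in place of three axioms.

**Observation 3.1** *Under P1–P3, axioms T4–T6 hold if and only if (S) holds for all $\tau,\alpha,\beta$ and all $E\supseteq d(\alpha)$.*

**Proof:** It remains to derive the axioms from (S). By P2 and P3, $\beta^E=\beta^{d(\beta)\cap E}$. So in T5 and T6 we may enlarge $E$ to $E\cup d(\alpha)$ without changing $\beta^E$. Now T4 and T5 follow from the forward direction of (S).

For T6, suppose $\rho=\alpha\otimes\beta^E$ and $\tau=\rho\otimes\beta$. Applying (S) to the first equation gives $\rho^E=\rho$ and $\rho=\rho\otimes\beta^E$. Hence $d(\rho)\subseteq E$ by P1, and applying (S) to the second gives $\tau^E=\rho\otimes\beta^E=\rho$. Thus $\tau,\alpha,\beta$ satisfy the right side of (S), and $\alpha\otimes\beta$ is defined. □

As an illustration, let $\mathcal N$ consist of the finite subsets of $N$, and attach an arbitrary measurable space to each element of $N$. Write $\mathcal X_G$ for the product σ-algebra over $G\in\mathcal N$. The objects with domain $G$ are the probability measures on $\mathcal X_G$, and projection is marginalization.

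Let $P,Q$ be compatible, with domains $G,H$, and put $K=G\cap H$. Their product $P\otimes Q$ is the probability measure $R$ on $\mathcal X_{G\cup H}$, if one exists, such that

$$R(\mathsf T\times\mathsf U\times\mathsf V)=\int_{\mathsf U}P(\mathsf T\mid u)\,Q(\mathsf V\mid u)\,dP^K(u)\tag{2}$$

for all $\mathsf T\in\mathcal X_{G\setminus H}$, $\mathsf U\in\mathcal X_K$ and $\mathsf V\in\mathcal X_{H\setminus G}$. There is at most one such $R$, since rectangles determine a probability measure. The conditional probabilities need not be regular.

**Proposition 3.1** (Dawid and Studený 1999, Proposition 3.2) *These operations satisfy P1–P3 and T1–T6.*

Appendix A proves this by way of (S).

## 4 WHICH AXIOMS ARE NEEDED

In this Section we retain P1–P3 and the compatibility of pairs in $\mathcal D$, and vary the product axioms.

**Observation 4.1** *Under these assumptions, T1, T2 and T5 imply T4.*

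**Proof:** Let $\tau=\alpha\otimes\beta$. By T5 with $E=d(\beta)$, the pair $(\tau,\beta)$ lies in $\mathcal D$ and so is compatible. With T1 this gives $\tau^{d(\beta)}=\beta^{d(\tau)}=\beta$. By T2, every product therefore has both its factors as projections onto their domains.

Now let $d(\alpha)\subseteq E$. By T5, $\tau=\rho\otimes\beta$ with $\rho=\alpha\otimes\beta^E$. By T1 and P1, $d(\rho)=d(\tau)\cap E$. Hence $\tau^E=\tau^{d(\rho)}=\rho$. □

**Proposition 4.1** *Under the same assumptions, a subset of T1–T6 guarantees the conclusion of Proposition 2.1 if and only if it contains T2, T3, T5, T6 and at least one of T1, T4.*

**Proof:** Sufficiency follows from Proposition 2.1 and Observation 4.1. Necessity follows from the five examples in Appendix B. □

## 5 CONCLUSION

Given the projection axioms, T4–T6 say precisely that factorizations split as in (S). For projections of a single object, (S) is the chain rule of conditional independence. The resulting proof of Proposition 2.1 invokes each of T2–T6 once, and by Proposition 4.1 no proof can use fewer of the six product axioms.

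## A PROOF OF PROPOSITION 3.1

P1–P3, T1 and T2 are clear from the definitions. Like Dawid and Studený, we use the classical description of conditional independence by conditional probabilities, which we prove in the form required.

Let $P,Q$ have domains $G,H$, and put $K=G\cap H$. Call $R$ a *coupling* of $P,Q$ if $d(R)=G\cup H$, $R^G=P$ and $R^H=Q$. For $\mathsf T\in\mathcal X_{G\setminus H}$ and $W\subseteq H$, let $f_W$ be the conditional probability of $\mathsf T$ under $R$ given the coordinates in $W$. We claim that

$$R=P\otimes Q\iff R\text{ is a coupling of }P,Q\text{, and }f_H=f_K\text{ a.s. for every }\mathsf T.\tag{3}$$

Taking $\mathsf V$ or $\mathsf T$ to be the whole space shows that (2) makes $R$ a coupling. For any coupling $R$, the measures $P,Q$ are compatible, and the two sides of (2) are

$$\mathbb E_R[f_H1_{\mathsf U}1_{\mathsf V}]\qquad\text{and}\qquad\mathbb E_R[f_K1_{\mathsf U}\,R(\mathsf V\mid\mathcal X_K)]=\mathbb E_R[f_K1_{\mathsf U}1_{\mathsf V}].$$

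The sets $\mathsf U\times\mathsf V$ form a π-system that contains the whole space and generates $\mathcal X_H$, so (3) follows.

For T3, apply (3) with $R=P$ and $Q=P^E$, when $K=H$.

For (S), take $(\tau,\alpha,\beta)=(R,P,Q)$ and $E\supseteq G$. Put $L=H\cap E$, so that $K\subseteq L\subseteq H$. Either side of (S) makes $R$ a coupling of $P,Q$, so assume that it is one. Then $R^E$ couples $P,Q^E$, and $R$ couples $R^E,Q$. In all three pairs, the coordinates belonging only to the first factor are those in $G\setminus H$. By (3), the assertion (S) therefore becomes

$$f_H=f_K\quad\iff\quad f_L=f_K\ \text{ and }\ f_H=f_L,$$

each equation holding almost surely for every $\mathsf T$. Conditioning the first equation on $\mathcal X_L$ gives the second, and the equivalence follows. Observation 3.1 now yields T4–T6. □

## B FIVE EXAMPLES

Let $N=\{1,2,3\}$ and $\Upsilon=\mathcal N=2^N$, with $d(X)=X$ and $X^E=X\cap E$. Then P1–P3 hold and all pairs are compatible. Independence refers to $\varphi=N$.

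In T4–T6 write $\alpha=X$, $\beta=Y$ and $Z=Y\cap E$, so that $X\cap Y\subseteq Z\subseteq Y$. The number $w(X,Y)=|X\setminus Y|\cdot|Y\setminus X|$ vanishes exactly when $X,Y$ are nested. Moreover

$$w(X,Y)=w(X,Z)+w(X\cup Z,Y),\tag{4}$$

because the first factor is $|X\setminus Y|$ in each term, while $Z\setminus X$ and $Y\setminus(X\cup Z)$ partition $Y\setminus X$.

In Examples B.1–B.4 the product is union, restricted to $\mathcal D$. All equations in the axioms then hold whenever their terms are defined. So T1 holds, and the other axioms reduce to the following conditions:

- T2: $\mathcal D$ is symmetric.
- T3: $\mathcal D$ contains $(X,Y)$ whenever $Y\subseteq X$.
- T4: if $\mathcal D$ contains $(X,Y)$, it contains $(X,Z)$.
- T5: if $\mathcal D$ contains $(X,Y)$, it contains $(X,Z)$ and $(X\cup Z,Y)$.
- T6: if $\mathcal D$ contains $(X,Z)$ and $(X\cup Z,Y)$, it contains $(X,Y)$.

**Example B.1** (All but T2.) Let $\mathcal D=\{(X,Y):Y\subseteq X\}$. T3 is clear. T4–T6 hold because $Y\subseteq X$ if and only if $Z\subseteq X$ and $Y\subseteq X\cup Z$. C1 fails: $\{1\}\perp\!\!\!\perp\emptyset\mid\emptyset$ holds, but $\emptyset\perp\!\!\!\perp\{1\}\mid\emptyset$ does not.

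**Example B.2** (All but T3.) Let $\mathcal D=\emptyset$. The other product axioms hold vacuously, and C0 fails.

**Example B.3** (All but T5.) Let $\mathcal D$ consist of the nested pairs and the disjoint pairs. T2 and T3 are clear, and T4 follows from (4) and $X\cap Z=X\cap Y$. For T6, if $(X\cup Z,Y)\in\mathcal D$, then $X\subseteq Y$, or $Z=Y$, or $X\cap Y=\emptyset$. Given $(X,Z)\in\mathcal D$, each case yields $(X,Y)\in\mathcal D$. C3 fails: $\{1\}\perp\!\!\!\perp\{2,3\}\mid\emptyset$ holds, but $\{1\}\perp\!\!\!\perp\{2\}\mid\{3\}$ does not.

**Example B.4** (All but T6.) Let $\mathcal D=\{(X,Y):w(X,Y)\le1\}$. T2 and T3 are clear, and (4) gives T4 and T5. C4 fails: $\{1\}\perp\!\!\!\perp\{3\}\mid\emptyset$ and $\{1\}\perp\!\!\!\perp\{2\}\mid\{3\}$ hold, but $\{1\}\perp\!\!\!\perp\{2,3\}\mid\emptyset$ does not.

**Example B.5** (All but T1 and T4.) Put $X\otimes Y=X\cup Y$ for nested pairs and $X\otimes Y=N$ for all others. T2, T3 and T6 are clear. If $X,Y$ are nested, (4) shows that all products in T5 are unions, so T5 holds for this pair. Otherwise $X\not\subseteq Z$, so $X\otimes Z$ is $X$ or $N$, and either way $(X\otimes Z)\otimes Y=N=X\otimes Y$. C2 fails: $\{1\}\perp\!\!\!\perp\{2,3\}\mid\emptyset$ holds, but $\{1\}\otimes\{3\}=N\neq\{1,3\}$.
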